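# Optimal Rates Without a Prior for Vector-Valued Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which reproducing kernel Hilbert spaces of vector-valued functions can be learned uniformly over all distributions with bounded outputs, with no source condition, eigenvalue condition or norm bound. For finite-dimensional outputs only finite-dimensional spaces can, but for infinite-dimensional outputs there are many others. For every kernel we determine the minimax excess risk up to universal constants, in expectation and in probability. We then find all the rates that occur. With $\ell$ examples, either the risk stays bounded away from zero, or it has order $\varphi(\log \ell)/\ell$ for a positive, nondecreasing, concave function $\varphi$. Every such $\varphi$ is realized by a kernel. Assuming that the model is correct makes no further space learnable, although it can replace the relevant dimension by its square root. Finally, we characterize the spaces that can be learned by estimators lying in the space itself, as regularized least-squares estimators do. The optimal rate is then at least polynomial, but its exponent can be arbitrarily small.

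*Key words and phrases:* Learning theory, Operator-valued kernels, Minimax rates, Leverage.

## 1. Introduction

This paper studies least-squares regression in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ of functions with values in a Hilbert space $Y$. The setting is that of Caponnetto and De Vito [**3**]: $Y$ may be infinite dimensional, the regression function need not belong to $\mathcal H$, and an estimator is compared with the best risk attainable in $\mathcal H$. Their rates hold over *priors* defined by a source condition and an eigenvalue condition. They motivate these priors by remarking that convergence cannot be uniform over all distributions when $\mathcal H$ has infinite dimension.

Fix the size of the outputs, since otherwise no space has a uniform rate. The remark then remains true for $\dim Y<\infty$, but not in general. A space of constant $Y$-valued functions is learned at rate $1/\ell$ whatever its dimension. For a less obvious example, let $\mathcal H$ model a curve $\theta\in L^2(0,1)$ recorded up to a time $x$, so that $f(x)=\theta\mathbf 1_{[0,x]}$. We will see that its optimal rate is $\log\ell/\ell$. So which spaces need no prior, and which rates can they have? We answer both questions completely.

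Later work on optimal rates with infinite-dimensional outputs [**9**], [**10**] retains source conditions and takes the kernel to be a scalar kernel times the identity. Prior-free results concern mainly $Y=\mathbb R$ and $\dim\mathcal H=N$. There, Forster and Warmuth [**4**] obtained expected excess risk $2N/\ell$. Mourtada, Vaškevičius and Zhivotovskiy [**11**] showed that this estimator can fail with constant probability. They constructed another with error of order $(N\log(\ell/N)+\log(1/\eta))/\ell$ at confidence $1-\eta$, allowing heavy-tailed outputs. Both estimators leave $\mathcal H$, and by a result of Shamir [**13**] this can be necessary even for $N=1$. Learnability with finitely many outputs was characterized in [**12**], where infinitely many outputs and tight quantitative characterizations are posed as open problems. Our results settle these for linear classes and the square loss.

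Two of our quantities have appeared outside statistics. Our total leverage is an instance of the total sensitivity of [**7**]. Our dimension $D$ is, for finite families of matrices, a version of the connectivity parameter of Basu, Kothari, Liu and Meka [**2**], introduced for spectral sparsification. They proved that it bounds the total leverage up to a logarithm. It also resembles the star number of [**6**]. The contributions here are the matching statistical bounds, the weighted dimension that gives the list of possible rates, and the results on correct models and on estimators in $\mathcal H$.

Section 2 defines the minimax risks, and Section 3 the quantities that govern them. The four theorems are stated in Section 4 and proved in Section 5.

## 2. Learning from Examples Without a Prior

Let $X$ be a Polish space and $Y$ a real separable Hilbert space. Let $\mathcal P$ be the set of **all** probability measures $\rho$ on $X\times Y$ with $\|y\|\le1$ almost surely. A bound $M$ in place of $1$ multiplies all risks by $M^2$. For measurable $g:X\to Y$ put

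$$\mathcal E[g]=\int\|g(x)-y\|^2\,d\rho,\qquad \Delta[g]=\mathcal E[g]-\inf_{f\in\mathcal H}\mathcal E[f].$$

The infimum need not be attained. An algorithm assigns measurably to a training set $\mathbf z=((x_i,y_i))_{i=1}^\ell\sim\rho^\ell$ a function $f_{\mathbf z}:X\to Y$. The minimax risks in expectation and in probability are

$$r(\ell)=\inf_{f_{\mathbf z}}\sup_{\rho\in\mathcal P}\mathbb E\,\Delta[f_{\mathbf z}],$$

$$r(\ell,\eta)=\inf\Big\{\varepsilon:\ \sup_{\rho\in\mathcal P}\mathbb P[\Delta[f_{\mathbf z}]>\varepsilon]\le\eta\ \text{ for some algorithm}\Big\}.$$

Both are at most $1$, as the zero estimator shows. Since $\Delta[f_{\mathbf z}]$ can be negative, Markov's inequality does not bound the second in terms of the first.

We also consider two variants of $r(\ell)$. In the *well-specified* risk $r_{\rm ws}(\ell)$, the supremum is restricted to those $\rho\in\mathcal P$ whose regression function agrees almost everywhere with an element of $\mathcal H$. In $r_{\mathcal H}(\ell)$, the infimum is restricted to algorithms with $f_{\mathbf z}\in\mathcal H$. These include regularized least squares (RLS) with any rule for choosing the parameter. Clearly $r_{\rm ws}\le r\le r_{\mathcal H}$.

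The letters $c,C$ denote positive universal constants. We write $a_\ell\asymp b_\ell$ if the ratio stays between two positive constants for large $\ell$. These may depend on $\mathcal H$.

## 3. Notations and Assumptions

Our only assumption is the one made on the kernel in [**3**].

**Hypothesis 1.** *$\mathcal H\ne\{0\}$ is a separable Hilbert space of measurable functions from $X$ to $Y$, and $f(x)=K_x^*f$ for operators $K_x:Y\to\mathcal H$ with $\sup_x\operatorname{Tr}(K_x^*K_x)<\infty$.*

In particular $\|f\|_\infty=\sup_x\|f(x)\|$ is finite for each $f\in\mathcal H$.

For $\mathbf x\in X^n$, let $V$ be the closure in $Y^n$ of $\{(f(x_i))_{i=1}^n:f\in\mathcal H\}$. Let $P=(P_{ij})$ be the orthogonal projection onto $V$. It depends measurably on $\mathbf x$, being the strong limit of $G(G+\lambda)^{-1}$ as $\lambda\downarrow0$, where $G=(K_{x_i}^*K_{x_j})$.

**Definition 1.** The *leverages* of $\mathbf x$ and the *total leverage* of $\mathcal H$ are

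$$h_i=\|P_{ii}\|=\sup\Big\{\|f(x_i)\|^2: f\in\mathcal H,\ \sum_j\|f(x_j)\|^2\le1\Big\},\qquad \Lambda(n)=\sup_{\mathbf x\in X^n}\sum_{i=1}^nh_i .$$

**Remark 1.** The sum $\sum_i\operatorname{Tr}P_{ii}$ is the limit as $\lambda\downarrow0$ of the effective dimension $\mathcal N(\lambda)$ of [**3**] for the empirical marginal. Definition 1 replaces traces by operator norms, so that $\Lambda$ can be small when this limit is infinite.

**Definition 2.** Points $x_1,\dots,x_k$ with weights $w_i>0$ form an *isolated system* if for each $i$ there is $f_i\in\mathcal H$ with

$$\sum_{j\ne i}w_j\|f_i(x_j)\|^2<w_i\|f_i(x_i)\|^2. \tag{1}$$

For $s\ge0$, let $D(s)$ be the supremum of the sizes of isolated systems with weights in $[1,e^s]$. We call $D=D(0)$ the *isolation dimension*.

The points of an isolated system are distinct, since $x_i=x_j$ would give both $w_i<w_j$ and $w_j<w_i$. Subsystems of isolated systems are isolated, and $D\geq 1$.

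**Definition 3.** $\mathcal H$ has the *extension property* if there is $B\ge1$ such that, for every nonempty finite $S\subset X$, every $f\in\mathcal H$ and every $\tau>0$, some $f'\in\mathcal H$ satisfies

$$\max_{x\in S}\|f'(x)-f(x)\|\le\tau,\qquad \|f'\|_\infty\le B\max_{x\in S}\|f(x)\|.$$

**Remark 2.** Our examples are built as follows. Let $E$ be a Hilbert space with orthonormal basis $(e_i)$, and let $Ae_i=e_i/i$. Let $\Phi(x):E\to Y$ be uniformly bounded operators depending measurably on $x$. The functions $f_\theta(x)=\Phi(x)\theta$, with $\theta\in\operatorname{ran}A$, form the RKHS of the kernel $\Phi(x)A^2\Phi(t)^*$, which satisfies Hypothesis 1. The admissible $\theta$ include all finite combinations of the $e_i$.

## 4. Upper and Lower Rates

The first theorem gives the minimax risk of every kernel at every sample size.

**Theorem 1.** *For all $\ell\ge1$ and $0<\eta\le1/40$,*

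$$c\,\frac{\Lambda(\ell)}{\ell}\le r(\ell)\le2\,\frac{\Lambda(\ell)}{\ell},$$

$$c\min\Big\{1,\frac{\Lambda(\ell)+\log(1/\eta)}{\ell}\Big\}\le r(\ell,\eta)\le C\min\Big\{1,\frac{\Lambda(\ell)+\log(1/\eta)}{\ell}\Big\}.$$

Our main result lists the rates that can occur.

**Theorem 2.**

(i) *If $D=\infty$, then $r(\ell)\ge c$ for all $\ell$.*

(ii) *If $D<\infty$, then*

$$c\,\frac D\ell\le r(\ell)\le C\,\frac{D\log(e\ell/D)}{\ell}\qquad(\ell\ge D).$$

*Moreover, there is a nondecreasing concave function $\varphi:[0,\infty)\to(0,\infty)$ such that*

$$r(\ell)\asymp\frac{D(\log\ell)}{\ell}\asymp\frac{\varphi(\log\ell)}{\ell}.$$

(iii) *For every nondecreasing concave $\varphi:[0,\infty)\to(0,\infty)$, some infinite-dimensional $\mathcal H$ satisfying Hypothesis 1 has $r(\ell)\asymp\varphi(\log\ell)/\ell$.*

(iv) *If $\dim Y<\infty$, then $D<\infty$ if and only if $\dim\mathcal H<\infty$, and in that case $r(\ell)\asymp1/\ell$.*

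Thus $\log\log\ell/\ell$ and $\sqrt{\log\ell}/\ell$ are minimax rates of suitable kernels, while $\log^2\ell/\ell$ and $\ell^{-1/2}$ are minimax rates of none.

For the censored curves of Section 1, $\|f(x)\|$ is nondecreasing in $x$, so $D=1$. If $0=x_0<x_1<\dots<x_n$, approximating a curve supported in $(x_{i-1},x_i)$ gives $h_i\ge1/(n-i+1)$. Hence $r(\ell)\asymp\log\ell/\ell$.

Next we measure what is gained by assuming that the model is correct.

**Theorem 3.** *For all $\ell$, $r_{\rm ws}(\ell)\ge c\min\{1,\sqrt D/\ell\}$. In particular, $r_{\rm ws}(\ell)\to0$ if and only if $D<\infty$. For every $N\ge1$ there is a space with $D=N$ and $r_{\rm ws}(\ell)\le C\sqrt N/\ell$ for all $\ell$.*

For that space, a small error $\varepsilon$ takes order $\sqrt N/\varepsilon$ examples if the model is correct, and order $N/\varepsilon$ otherwise. Up to a logarithm, no larger gap is possible.

The last theorem concerns estimators that stay in $\mathcal H$.

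**Theorem 4.** *The following are equivalent:*

(a) *$r_{\mathcal H}(\ell)\to0$;*

(b) *$D<\infty$ and $\mathcal H$ has the extension property;*

(c) *$r_{\mathcal H}(\ell)=O(\ell^{-\alpha})$ for some $\alpha>0$.*

*For every $\alpha>0$ there is a space with these properties for which $r_{\mathcal H}(\ell)\ge\ell^{-\alpha}$ for all large $\ell$.*

On these last spaces the optimal rate is $O(\log\ell/\ell)$, and no choice of the regularization parameter gives RLS a rate better than $\ell^{-\alpha}$.

## 5. Proofs

### 5.1. *Preliminary Results*

**Proposition 1.** *We have $1\le\Lambda(n)\le n$, the ratio $\Lambda(n)/n$ is nonincreasing, and $\Lambda(m)\ge\Lambda(n)/2$ for $m\ge n$.*

*Proof.* Clearly $h_i\le1$ and $\Lambda(1)=1$. Repeating every point $k$ times divides each leverage by $k$, so $\Lambda(kn)\ge\Lambda(n)$. Deleting a point does not decrease the other leverages. Summing over all deletions from $n+1$ points gives $n\Lambda(n+1)\le(n+1)\Lambda(n)$. Finally, with $k=\lceil m/n\rceil$,

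$$\frac{\Lambda(m)}m\ge\frac{\Lambda(kn)}{kn}\ge\frac{\Lambda(n)}{2m}.\qquad\square$$

The next proposition turns many small leverages into a few large ones, with no logarithmic loss. It uses the sampling probabilities familiar from sparsification [**2**], [**7**].

**Proposition 2.** *For every $n$ there is an isolated system of size $k\ge\Lambda(n)/16$ whose weights satisfy $w_i\ge1$ and $\sum_iw_i\le4n$.*

*Proof.* Choose $\mathbf x\in X^n$ and $f_i\in\mathcal H$ with $\sum_j\|f_i(x_j)\|^2\le1$, so that the numbers $a_i=\|f_i(x_i)\|^2$ have sum $a\ge\max\{1,\Lambda(n)/2\}$. (The value $1$ is attained by repeating one point.) Discard the indices with $a_i=0$. Select each remaining $i$ independently with probability $a_i/2$, and give it weight $w_i=1/a_i\ge1$.

Given that $i$ is selected, the sum of $w_j\|f_i(x_j)\|^2$ over selected $j\ne i$ has mean at most $1/2$. With probability at least $1/2$ it is therefore less than $1=w_i\|f_i(x_i)\|^2$. The selected indices for which this happens form an isolated system $I$ with $\mathbb E|I|\ge a/4$. Its total weight $W$ has $\mathbb EW\le n/2$. Hence some outcome satisfies

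$$|I|\ge\frac a8+\frac{aW}{4n}.$$

Keep the $k=\lceil a/8\rceil$ lightest points of $I$. Since $k\le a$, their total weight is at most $kW/|I|\le4n$. $\square$

For the lower bounds we use two standard facts [**14**, Chap. 2]. Suppose two laws have Kullback–Leibler divergence $\mathcal K$. Then their total variation distance is at most $\sqrt{\mathcal K/2}$, and every test between them errs with probability at least $e^{-\mathcal K}/4$ under one of them. For two random signs with means $\delta$ and $-\delta$, where $0\le\delta\le1/2$,

$$\mathcal K=\delta\log\frac{1+\delta}{1-\delta}\le4\delta^2. \tag{2}$$

We also need a form of Assouad's lemma.

**Proposition 3.** *Let $s$ be uniform on $\{-1,1\}^k$, and draw $\ell$ independent observations from a law $\rho_s$. Suppose $\mathcal K(\rho_s,\rho_{s'})\le1/(32\ell)$ whenever $s,s'$ differ in one coordinate. Then every statistic $t_i\in[-1,1]$ satisfies $\mathbb E(t_i-s_i)^2\ge3/4$.*

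*Proof.* Flipping $s_i$ moves the law of the sample by at most $1/8$ in total variation. So $\mathbb E\,t_is_i\le1/8$, and $\mathbb E(t_i-s_i)^2\ge1-2\mathbb E\,t_is_i\ge3/4$. $\square$

### 5.2. *Upper Rates*

We start from an operator version of the predictor of [**4**]. Given $n-1$ examples $\mathbf z$ and a point $x$, let $P$ be the projection associated with $(x_1,\dots,x_{n-1},x)$, and set

$$q_{\mathbf z}(x)=\pi\Big((I-P_{nn})\sum_{j<n}P_{nj}y_j\Big),$$

where $\pi$ is the metric projection onto the unit ball of $Y$. This does not depend on the order of the examples.

**Proposition 4.** *Take $n$ examples with $\|y_i\|\le1$, and let $q_i$ be the prediction at $x_i$ computed from the other $n-1$. For all $f\in\mathcal H$,*

$$\sum_{i=1}^n\Big(\|q_i-y_i\|^2-\|f(x_i)-y_i\|^2+\tfrac14\|q_i-f(x_i)\|^2\Big)\le2\Lambda(n). \tag{3}$$

*Proof.* Let $u=P\mathbf y$. Fix $i$ and write $Q=P_{ii}$, $a=\sum_{j\ne i}P_{ij}y_j$ and $g_i=a-Qa$. Then $u_i=a+Qy_i$ and $u_i-g_i=Q(y_i+a)$. Expanding, and using $0\le Q^2\le Q$,

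$$\begin{aligned}\|g_i-y_i\|^2-\|u_i-y_i\|^2&=2\langle y_i,Qy_i\rangle-\|Qy_i\|^2-2\langle a,Qa\rangle+\|Qa\|^2\\&\le2h_i-\|Qy_i\|^2-\|Qa\|^2\\&\le2h_i-\tfrac12\|u_i-g_i\|^2.\end{aligned}$$

Since $q_i=\pi(g_i)$ and $\|y_i\|\le1$, we have $\|q_i-y_i\|^2\le\|g_i-y_i\|^2-\|q_i-g_i\|^2$. By orthogonality,

$$\sum_i\|u_i-y_i\|^2=\sum_i\|f(x_i)-y_i\|^2-\sum_i\|u_i-f(x_i)\|^2.$$

Combine these relations with the Cauchy–Schwarz bound

$$\|q_i-g_i\|^2+\tfrac12\|g_i-u_i\|^2+\|u_i-f(x_i)\|^2\ge\tfrac14\|q_i-f(x_i)\|^2.\qquad\square$$

Taking expectations in (3) with $n=\ell+1$ gives

$$r(\ell)\le\frac{2\Lambda(\ell+1)}{\ell+1}\le\frac{2\Lambda(\ell)}{\ell}.$$

For the bound in probability we combine a forward and a backward martingale, as in [**1**]. The quadratic term in (3) absorbs their variances, in the spirit of [**15**]. An additional difficulty is that there is no uniform bound on the comparator $f$.

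Given $2m$ i.i.d. examples $z_t=(x_t,y_t)$, put

$$q^t=q_{(z_1,\dots,z_{t-1})},\qquad \bar q=\frac1m\sum_{t=m+1}^{2m}q^t.$$

For fixed $f\in\mathcal H$, let $\chi(x)=\|f(x)\|^2\mathbf 1\{\|f(x)\|>40\}$. Let $\mu=\mathbb E\chi(x)$ and $\bar\chi_t=t^{-1}\sum_{i\le t}\chi(x_i)$.

**Proposition 5.** *For $0<\delta<1$, with probability at least $1-\delta$,*

$$\mathcal E[\bar q]-\mathcal E[f]\le\frac{2\Lambda(m)+C\log(1/\delta)}m+0.82\max_{m<t\le2m}\bar\chi_t-0.94\,\mu. \tag{4}$$

*Proof. Step 1: pointwise bounds.* For $q,y$ in the unit ball and $x\in X$, write

$$\psi=\|q-y\|^2-\|f(x)-y\|^2,\qquad d=\|q-f(x)\|^2,\qquad v=\|f(x)\|,$$

and let $W=(\psi+d/8)\mathbf 1\{v\le40\}$. With $\gamma=1/20000$, we claim that

$$e^{\gamma W}\le1+\gamma\big(\psi+d/4+0.82\chi(x)\big),\qquad e^{-\gamma W}\le1-\gamma\big(\psi+0.94\chi(x)\big). \tag{5}$$

If $v\le40$, then $|\psi|\le43\sqrt d$ and $\sqrt d\le41$, so $|W|\le50\sqrt d$. Thus $|\gamma W|\le1$ and $\gamma W^2\le d/8$, and (5) follows from $e^u\le1+u+u^2$ for $|u|\le1$. If $v>40$, then $W=0$, and (5) follows from

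$$\psi+d/4\ge-(v+1)^2+(v-1)^2/4\ge-0.82v^2,\qquad \psi\le4-(v-1)^2\le-0.94v^2.$$

Let $W_t$ be the value of $W$ at $q=q^t(x_t)$, $x=x_t$, $y=y_t$. All sums below run over $m<t\le2m$.

*Step 2: forward conditioning.* Put $\alpha_t=\mathcal E[q^t]-\mathcal E[f]+0.94\mu$. By (5),

$$\mathbb E[e^{-\gamma W_t}\mid z_1,\dots,z_{t-1}]\le e^{-\gamma\alpha_t}.$$

Hence $\mathbb E\exp\big(\gamma\sum(\alpha_t-W_t)\big)\le1$.

*Step 3: backward conditioning.* Let $\mathcal G_t$ be the $\sigma$-algebra of events invariant under permutations of the first $t$ examples. Conditioning on $\mathcal G_t$ averages over these permutations. Put $\beta_t=2\Lambda(t)/t+0.82\bar\chi_t$. By (5) and (3),

$$\mathbb E[e^{\gamma W_t}\mid\mathcal G_t]\le e^{\gamma\beta_t}.$$

The variables $\beta_s$ for $s\ge t$, and $W_s$ for $s>t$, are $\mathcal G_t$-measurable. Conditioning successively on $\mathcal G_{m+1},\dots,\mathcal G_{2m}$ gives $\mathbb E\exp\big(\gamma\sum(W_t-\beta_t)\big)\le1$.

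By Cauchy–Schwarz, $\mathbb E\exp\big(\frac\gamma2\sum(\alpha_t-\beta_t)\big)\le1$. Now (4) follows from Markov's inequality, the convexity of $\mathcal E$ and Proposition 1. $\square$

We will show that the last two terms of (4) have nonpositive sum on one of a small family of subsamples. To compete with that subsample we use $Q$-aggregation [**8**]. We include a proof because our outputs are vectors.

**Proposition 6.** *Let $g_1,\dots,g_N$ be fixed functions with values in the unit ball. From $n$ examples one can compute a convex combination $\hat g$ of them such that, with probability at least $1-\delta$,*

$$\mathcal E[\hat g]\le\min_j\mathcal E[g_j]+\frac{C\log(2N/\delta)}n.$$

*Proof.* Write $L_j=\mathcal E[g_j]$ and $d_{ij}=\mathbb E\|g_i(x)-g_j(x)\|^2$, and assume $L_1$ is smallest. For $\theta$ in the simplex, let $g_\theta=\sum\theta_jg_j$ and $U=\frac12\sum\theta_i\theta_jd_{ij}$. Then

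$$\mathcal E[g_\theta]=\sum\theta_jL_j-U,\qquad \mathbb E\|g_\theta(x)-g_1(x)\|^2=\sum\theta_jd_{j1}-U\ge0.$$

The same identities hold for the empirical quantities, which we mark by hats.

Let $\theta$ minimize $\hat{\mathcal E}[g_\theta]+\sum\theta_j\hat L_j$, and take $\hat g=g_\theta$. This objective is a convex quadratic. Its value at the first vertex exceeds its minimum by at least the empirical mean of $\|g_\theta-g_1\|^2$. By the identities, this says that

$$\sum\theta_j(\hat L_j-\hat L_1+\hat d_{j1}/2)\le\hat U.$$

The terms averaged in $\hat L_j-\hat L_1+\hat d_{j1}/2$ are bounded by $10$ and have second moment at most $25d_{j1}$. Those averaged in $\hat d_{ij}$ are bounded by $4$ and have second moment at most $4d_{ij}$. Let $\varepsilon=C\log(2N/\delta)/n$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$, for all $i,j$,

$$L_j-L_1+d_{j1}/4\le\hat L_j-\hat L_1+\hat d_{j1}/2+\varepsilon,\qquad\hat d_{ij}\le\tfrac54d_{ij}+\varepsilon.$$

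On this event, $\mathcal E[g_\theta]-L_1\le\frac14\big(U-\sum\theta_jd_{j1}\big)+2\varepsilon\le2\varepsilon$. $\square$

*Proof of the upper bound on $r(\ell,\eta)$.* Let $k=\lceil25\log(3/\eta)\rceil$. If $\ell<88k$, the zero estimator suffices. Otherwise form $44k$ disjoint blocks of $b=\lfloor\ell/(88k)\rfloor$ examples, and put $m=kb\ge\ell/176$. For every choice of $2k$ blocks, compute $\bar q$ on their concatenation. This gives $N\le2^{44k}$ functions. Aggregate them by Proposition 6, using the remaining examples, of which there are at least $\ell/2$.

For the analysis fix $f\in\mathcal H$ with $\Delta[f]\le1/\ell$. Call a block *clean* if the mean of $\chi$ over it is at most $1.1\mu$. By Markov's inequality, each block is clean with probability at least $1/11$. By Chernoff's bound, at least $2k$ blocks are clean except with probability $e^{-k/2}\le\eta/3$. On a concatenation of $2k$ clean blocks, for $t>m$,

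$$0.82\,\bar\chi_t\le0.82\cdot1.1\,(1+1/k)\,\mu\le0.94\,\mu,$$

because $k\ge25$.

Except with probability $\eta/3$, inequality (4) with $\delta=\eta/(3N)$ holds for all $N$ choices of blocks at once. Since $\Lambda(m)\le2\Lambda(\ell)$, one of the $N$ functions then has excess risk at most $C(\Lambda(\ell)+k)/\ell$. Aggregation adds at most $Ck/\ell$, except with probability $\eta/3$. $\square$

### 5.3. *Minimax Lower Rate*

We now complete the proof of Theorem 1. The hard regression functions need not lie in $\mathcal H$. The point is that $\mathcal H$ captures half of their energy, while no algorithm can capture more than a quarter.

Take the system of Proposition 2 with $n=\ell$. Let $\nu$ give mass $p_i=w_i/\sum_jw_j\ge1/(4\ell)$ to $x_i$. Normalize $f_i$ so that $p_i\|f_i(x_i)\|^2=1$, and put $u_i=\sqrt{p_i}f_i(x_i)$. The functions $\omega_i=p_i^{-1/2}u_i\mathbf 1_{\{x_i\}}$ are orthonormal in $L^2(\nu;Y)$.

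Let $\Pi$ be the orthogonal projection of $L^2(\nu;Y)$ onto the closure of $\mathcal H$. We have $\langle f_i,\omega_i\rangle_\nu=1$, and $\|f_i\|_\nu^2<2$ by (1). Therefore

$$\|(I-\Pi)\omega_i\|_\nu^2\le1/2. \tag{6}$$

Let $\varepsilon=1/(128\ell)$ and $\delta_i=\sqrt{\varepsilon/p_i}\le1/2$. For $s\in\{-1,1\}^k$, let $\rho_s\in\mathcal P$ have marginal $\nu$, with output $\pm u_i$ of mean $s_i\delta_iu_i$ at $x_i$. Its regression function is $m_s=\sqrt\varepsilon\sum s_i\omega_i$. By (2), neighboring measures have divergence at most $4\varepsilon=1/(32\ell)$.

Given an algorithm, let $t_i$ be $\langle f_{\mathbf z},\omega_i\rangle_\nu/\sqrt\varepsilon$ truncated to $[-1,1]$. Then

$$\Delta[f_{\mathbf z}]=\|f_{\mathbf z}-m_s\|_\nu^2-\|(I-\Pi)m_s\|_\nu^2\ \ge\ \varepsilon\sum_i(t_i-s_i)^2-\|(I-\Pi)m_s\|_\nu^2=:U.$$

For uniform $s$, Proposition 3 and (6) give $\mathbb EU\ge k\varepsilon(\frac34-\frac12)=k\varepsilon/4$. This proves $r(\ell)\ge c\Lambda(\ell)/\ell$. Since $U\le4k\varepsilon$, we also have $\mathbb P[U>k\varepsilon/8]\ge1/32>\eta$. Hence $r(\ell,\eta)\ge c\Lambda(\ell)/\ell$.

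For the confidence term, choose $x_0$ and $f\in\mathcal H$ such that $u=f(x_0)$ is a unit vector. Consider the two distributions with $x=x_0$ and $y=\pm u$ of mean $\delta u$ or $-\delta u$, where

$$\delta^2=\min\Big\{\frac14,\frac{\log(1/\eta)}{8\ell}\Big\}.$$

No function has excess risk below $\delta^2$ for both. By (2) and the testing bound, under one of them $\Delta[f_{\mathbf z}]\ge\delta^2$ with probability at least $\frac14e^{-4\ell\delta^2}\ge\frac14\sqrt\eta>\eta$. So $r(\ell,\eta)\ge\delta^2$. $\square$

### 5.4. *The Possible Rates*

*Proof of Theorem 2.* By Theorem 1 it suffices to study $\Lambda$.

*Step 1: comparison with $D$.* In an isolated system with equal weights, every leverage exceeds $1/2$. So $\Lambda(n)\ge n/2$ for $n\le D$. This proves (i), and gives $\Lambda(\ell)\ge D/4$ for $\ell\ge D$.

For the converse we follow the argument of [**2**]. Let $D<\infty$, $\mathbf x\in X^n$ and $0<t<1$, and suppose that $m$ indices have $h_i>t$. For each of them choose $f_i$ with $\sum_j\|f_i(x_j)\|^2\le1$ and $\|f_i(x_i)\|^2>t$. Select these indices independently with probability $t/2$. With probability at least $1/2$, the sum of $\|f_i(x_j)\|^2$ over selected $j\ne i$ is at most $t$. The selected indices with this property are isolated with equal weights, so $D\ge mt/4$. Integrating over $t$,

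$$\Lambda(n)\le\int_0^1\min\{n,4D/t\}\,dt\le4D\log(en/D)\qquad(n\ge D). \tag{7}$$

This proves the first part of (ii).

*Step 2: comparison with $D(s)$.* Take an isolated system of size $k$ with weights in $[1,e^s]$. Repeat each $x_i$ exactly $n_i=\lceil w_i\rceil\le2w_i$ times. By (1), each copy of $x_i$ has leverage at least $1/(3n_i)$, so the leverages sum to at least $k/3$. Proposition 1 then gives

$$\Lambda(\ell)\ge k/6\qquad\text{for all }\ell\ge2ke^s. \tag{8}$$

Together with (7) this bounds $k$, so $D(s)<\infty$ for all $s$.

The function $D(s)$ is nondecreasing. It is also subadditive: split a system with weights in $[1,e^{s+t}]$ at weight $e^s$, and rescale the heavier part. In particular $D(s)\le(s+1)D(1)$. So for large $\ell$ we may apply (8) with $s=\frac12\log\ell$ and $k=D(s)$. Using Proposition 2 for the upper bound,

$$\tfrac1{12}D(\log\ell)\le\tfrac16D(\tfrac12\log\ell)\le\Lambda(\ell)\le16D(\log4\ell)\le32D(\log\ell).$$

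Finally, as for moduli of continuity, put $\varphi(s)=\inf_{t>0}(1+s/t)D(t)$. This function is positive, nondecreasing and concave. For $s>0$, subadditivity gives $D(s)\le\varphi(s)$, and $t=s$ gives $\varphi(s)\le2D(s)$. This completes (ii).

*Step 3: every $\varphi$ occurs.* We use Remark 2 with $X=\mathbb N=\{1,2,\dots\}$ and $E=Y=L^2(\mathbb N)$. If $\varphi$ is bounded, take $\Phi(j)=I$, so that $\Lambda\equiv1$.

Otherwise $\varphi$ is strictly increasing, and continuous on $[1,\infty)$. Define $t_j$ by $\varphi(t_j)=\varphi(1)+j-1$, and put $\sigma_j=(t_j-1)/(t_2-1)$. Then $\sigma_1=0$. By concavity, the increments $\sigma_{j+1}-\sigma_j$ are nondecreasing and at least $1$. Since $\varphi(as)\le a\varphi(s)$ for $a\ge1$, the counting function $J(s)=\#\{j:\sigma_j\le s\}$ satisfies

$$J(s)=1+\big\lfloor\varphi(1+(t_2-1)s)-\varphi(1)\big\rfloor\asymp\varphi(s)\qquad(s\to\infty).$$

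Let

$$f_\theta(j)=e^{-\sigma_j/2}\,(0,\dots,0,\theta_j,\theta_{j+1},\dots).$$

It suffices to show that $J(s/2)\le D(s)\le J(s)$.

Give the points $1,\dots,k$ the weights $w_j=e^{2\sigma_j}$. Then $w_j\|f_{e_i}(j)\|^2$ equals $e^{\sigma_j}$ for $j\le i$, and vanishes for $j>i$. Since $\sum_{j<i}e^{\sigma_j}<e^{\sigma_i}$, the system is isolated. Hence $D(s)\ge J(s/2)$.

Conversely, let $j_1<\dots<j_k$ be isolated with weights $w_1,\dots,w_k\in[1,e^s]$. Every $f\in\mathcal H$ satisfies

$$\|f(j_i)\|^2\ge e^{\sigma_{j_{i+1}}-\sigma_{j_i}}\|f(j_{i+1})\|^2.$$

So (1) at the point $j_{i+1}$ forces

$$\log(w_{i+1}/w_i)>\sigma_{j_{i+1}}-\sigma_{j_i}\ge\sigma_{i+1}-\sigma_i.$$

Summing gives $\sigma_k\le s$, that is, $k\le J(s)$. This proves (iii).

*Step 4: finite-dimensional outputs.* If $\dim\mathcal H<\infty$, then $\sum h_i\le\operatorname{Tr}P\le\dim\mathcal H$. So $\Lambda$ is bounded, and $D<\infty$ by Step 1.

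Suppose instead that $\dim\mathcal H=\infty$ and $\dim Y=d<\infty$. For any finite set, some nonzero $f\in\mathcal H$ vanishes on it. We can therefore choose $n$ points successively so that $\dim V\ge n$. Then $\Lambda(n)\ge\operatorname{Tr}P/d\ge n/d$ for all $n$, and (7) forces $D=\infty$. $\square$

### 5.5. *Well-Specified Models*

*Proof of Theorem 3. Step 1: a subsystem with small cross terms.* Let $m=\min\{\ell,\lfloor\sqrt D\rfloor\}$, and take $k=m^2$ points that are isolated with equal weights. Normalize $\|f_i(x_i)\|=1$ and put $b_{ij}=\|f_i(x_j)\|$. By (1) and Cauchy–Schwarz, $\sum_{i\ne j}b_{ij}\le k\sqrt{k-1}$.

If $m\ge2$, the off-diagonal sum over a uniformly random set of $m$ indices has mean at most $m(m-1)/\sqrt{k-1}\le m$. Thus, also when $m=1$, some principal $m\times m$ submatrix of $(b_{ij})$ has total sum at most $2m$. Remove the indices whose row and column sums add up to more than $8$. There remains a set $I$ of size $n$, with $m/2\le n\le m$, on which all row and column sums are at most $8$.

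*Step 2: the lower bound.* Let $\delta^2=n/(128\ell)$, let $\nu$ be uniform on $\{x_j:j\in I\}$, and let $s\in\{-1,1\}^I$. At $x_j$, choose a label $i\in I$ with probability $b_{ij}/8$, draw a sign $\zeta$ of mean $\delta s_i$, and output $y=\zeta f_i(x_j)/b_{ij}$. With the remaining probability output $0$. Then $\|y\|\le1$, and the regression function is $\frac\delta8\sum_is_if_i\in\mathcal H$.

Let $s$ be uniform, and reveal the labels and signs to the algorithm. This can only lower the Bayes risk. Each label has probability at most $1/n$. So by (2), neighboring laws have divergence at most $4\delta^2/n=1/(32\ell)$. The likelihood factorizes over $i$, so the $s_i$ are independent given the data. The Bayes risk therefore equals

$$\frac{\delta^2}{64}\sum_{i\in I}\|f_i\|_\nu^2\ \mathbb E\operatorname{Var}(s_i\mid\text{data})\ \ge\ \frac{\delta^2}{64}\cdot\frac34\ \ge\ \frac{cm}{\ell},$$

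where we used $\|f_i\|_\nu^2\ge1/n$ and Proposition 3. This is the stated bound. The equivalence follows from it and Theorem 2.

*Step 3: sharpness.* Let $X=\{1,\dots,N\}$, $Y=\mathbb R\times\mathbb R^N$, and

$$f_\theta(i)=(\theta_i,\ \theta/\sqrt N),\qquad\theta\in\mathbb R^N.$$

The functions $f_{e_i}$ show that all of $X$ is isolated with equal weights, so $D=N$.

Suppose the regression function is $f_\theta$, and write $y=(y',y'')$ and $p_i=\mathbb P[x=i]$. Let $n=\lfloor\ell/2\rfloor$. We may assume $\tau=n/\sqrt N\ge1$, since otherwise the zero estimator suffices. Let $\bar y$ be the mean of $y''$ over the first $n$ examples, so that $\mathbb E\|\bar y-\theta/\sqrt N\|^2\le1/n$. Predict the second component by $\bar y$.

Let $n_i$ count the occurrences of $i$ among the next $n$ examples. If $n_i\ge\tau$, predict the first component at $i$ by the mean of $y'$ over these occurrences. This case contributes at most $1/\tau$ to the expected excess risk. If $n_i<\tau$, predict it by $\sqrt N\,\bar y_i$. Since

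$$p_i\,\mathbb P[n_i<\tau]\le p_i(\tau+1)\,\mathbb E\frac1{n_i+1}\le\frac{2\tau}n=\frac2{\sqrt N},$$

and the two halves are independent, this case contributes at most $2\sqrt N/n$. The total is at most $4\sqrt N/n$. $\square$

### 5.6. *Estimators in the Hypothesis Space*

We begin with a simple observation. If an algorithm has $\mathbb E\Delta[f_{\mathbf z}]\le1$ on all of $\mathcal P$ at sample size $\ell$, then

$$\mathbb E_{\mathbf z\sim\rho^\ell}\|f_{\mathbf z}(x)\|^2\le8\ell\qquad\text{for all }\rho\in\mathcal P,\ x\in X. \tag{9}$$

Indeed, let $\rho'=(1-\frac1{2\ell})\rho+\frac1{2\ell}\delta_{(x,0)}$. Then $(\rho')^\ell\ge\frac12\rho^\ell$. Under $\rho'$, the risk of $f_{\mathbf z}$ is at least $\|f_{\mathbf z}(x)\|^2/(2\ell)$ and has mean at most $2$.

Let $\mathcal C_R=\{f\in\mathcal H:\|f\|_\infty\le R\}$. The next proposition is the source of the polynomial rate. Its proof uses a reverse Hölder inequality on level sets, as in Gehring's lemma [**5**].

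**Proposition 7.** *Assume the extension property with constant $B$, and let $\beta=2/(9B^2)$. Given $n$ examples with $\|y_i\|\le1$, put $L(f)=\sum_i\|f(x_i)-y_i\|^2$. For all $t\ge1$,*

$$\frac1n\inf_{\mathcal C_{2Bt}}L\le\frac1n\inf_{\mathcal H}L+6B^2t^{-\beta}.$$

*Proof.* Give $Y^n$ the norm $\|v\|_n^2=n^{-1}\sum\|v_i\|^2$. Let $u=P\mathbf y$, $A_t=\{i:\|u_i\|>t\}$ and $a(t)=|A_t|/n$.

By the extension property, there is a sequence in $\mathcal C_{Bt}$ whose values at $x_i$ tend to $u_i$ for all $i\notin A_t$. Let $v$ be a weak cluster point of its vectors of values. By convexity, $v$ lies in the norm closure of $\{(f(x_i))_i:f\in\mathcal C_{Bt}\}$. The vector $w=u-v$ belongs to $V$ and vanishes off $A_t$. Since $\mathbf y-u\perp V$,

$$\|w\|_n^2=\langle\mathbf y-v,w\rangle_n\le2Bt\sqrt{a(t)}\,\|w\|_n,\qquad\text{so}\qquad\|w\|_n^2\le4B^2t^2a(t). \tag{10}$$

Let $F(t)=n^{-1}\sum_i(\|u_i\|^2-t^2)_+$. Writing $u=v+w$ on $A_t$ gives $F(t)\le9B^2t^2a(t)$. Also $F'(t)=-2ta(t)$ except at finitely many points, so $F'(t)\le-\beta F(t)/t$ for $t\geq 1$ outside those points. As $F$ is continuous and $F(1)\le\|u\|_n^2\le1$, we obtain

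$$3t^2a(2t)\le F(t)\le t^{-\beta}.$$

Now take $v$ and $w$ at level $2t$. By (10), $\|w\|_n^2\le6B^2t^{-\beta}$. The claim follows from $\|\mathbf y-v\|_n^2=\|\mathbf y-u\|_n^2+\|w\|_n^2$. $\square$

*Proof of Theorem 4.* Clearly (c) implies (a).

*Step 1: (a) implies (b).* Theorem 2 gives $D<\infty$. Fix $\ell$ and an $\mathcal H$-valued algorithm with $\mathbb E\Delta[f_{\mathbf z}]\le1/(4D)$ on $\mathcal P$.

First let $|S|\le D$ and $\max_S\|f\|\le1$. Let $\rho$ be uniform on $\{(x,f(x)):x\in S\}$. The mean $\bar f=\mathbb Ef_{\mathbf z}$ is a finite convex combination, so it belongs to $\mathcal H$. By Jensen's inequality and (9),

$$\max_S\|\bar f-f\|\le1/2,\qquad\|\bar f\|_\infty\le\sqrt{8\ell}.$$

Apply the same construction to $2(f-\bar f)$, and iterate. The partial sums of the resulting geometric series satisfy Definition 3 for $S$, with $B=2\sqrt{8\ell}$.

If $|S|>D$, then $S$ is not isolated with equal weights. So some $x\in S$ satisfies $\|g(x)\|^2\le\sum_{x'\in S\setminus\{x\}}\|g(x')\|^2$ for all $g\in\mathcal H$. Removing such points one at a time leaves a set $S_0$ of size $D$ with

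$$\sum_{x\in S}\|g(x)\|^2\le2^{|S|}\sum_{x\in S_0}\|g(x)\|^2\qquad(g\in\mathcal H).$$

A sufficiently accurate approximation on $S_0$ therefore works on $S$, with the same $B$.

*Step 2: (b) implies (c).* Let $n=\ell+1$, $\tau=1/n$ and $R=2Bt$, where $t\ge1$. The algorithm returns the first element of a fixed dense sequence in $\mathcal C_R$ whose sum of squared errors is within $\tau$ of the infimum over $\mathcal C_R$.

Take $n$ examples. Let $f^i$ be the output when example $i$ is omitted, and let $\hat f\in\mathcal C_R$ satisfy $L(\hat f)\le\inf_{\mathcal C_R}L+\tau$. Put

$$d_i=\|f^i(x_i)-y_i\|^2-\|\hat f(x_i)-y_i\|^2.$$

Then $L(f^i)\le L(\hat f)+d_i+\tau$. Also $L\big(\frac12(f^i+\hat f)\big)\ge L(\hat f)-\tau$, so the parallelogram identity gives

$$\sum_j\|f^i(x_j)-\hat f(x_j)\|^2\le2d_i+6\tau.$$

Since $|d_i|\le4R\|f^i(x_i)-\hat f(x_i)\|$, the definition of leverage yields $d_i^2\le16R^2h_i(2d_i+6\tau)$. Hence $d_i\le\tau+128R^2h_i$.

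Average over $i$, take expectations, and apply Proposition 7. As $\mathbb E\inf_{\mathcal H}L/n\le\inf_{\mathcal H}\mathcal E$, we get

$$\mathbb E\Delta[f_{\mathbf z}]\le6B^2t^{-\beta}+\frac{512B^2t^2\Lambda(n)+2}n.$$

With $t=n^{1/4}$, inequality (7) gives (c).

*Step 3: small exponents.* Fix a large number $a$. In Remark 2 take $X=\mathbb N$, $E=Y=L^2(\mathbb N)$ and

$$f_\theta(j)=(\theta_1,\dots,\theta_{j-1},\ \theta_j-a\theta_{j-1},\ 0,0,\dots),\qquad\theta_0=0.$$

Let $\theta^{(j)}$ be $\theta$ truncated after its $j$th coordinate. Then

$$(1+a)^{-1}\|\theta^{(j)}\|\le\|f_\theta(j)\|\le(1+a)\|\theta^{(j)}\|.$$

Truncating at $j=\max S$ gives the extension property with $B=(1+a)^2$. Applying (1) to the smallest point of a system gives $D\le1+(1+a)^4$. So (b) holds.

Let $x=j$ have probability $(a^2-1)a^{-2j}$. Let $y=e_1$ when $x=1$, and $y=0$ otherwise. In the variables $\xi_j=a^{-j}\theta_j$ for $j\ge1$, with $\xi_0=1/a$,

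$$\mathcal E[f_\theta]=(a^2-1)\sum_{j\ge1}(\xi_j-\xi_{j-1})^2+\sum_{j\ge1}\xi_j^2.$$

Over square-summable $\xi$, this convex quadratic is minimized by $\xi_j^*=q^j/a$, where $q\in(0,1)$ solves $(a^2-1)(1-q)^2=q$. Finitely supported sequences are dense, so the minimum equals $\inf_{\mathcal H}\mathcal E$. Consequently

$$\Delta[f_\theta]\ge(a^{-j}\theta_j-q^j/a)^2\qquad\text{for every }j.$$

Note that $q\to1$ as $a\to\infty$, so we may assume $aq>1$.

Consider an $\mathcal H$-valued algorithm $f_{\mathbf z}=f_{\hat\theta}$ whose worst expected excess risk is at most $1$. Since $\hat\theta_j$ is a coordinate of $f_{\mathbf z}(j+1)$, inequality (9) gives $\mathbb E\hat\theta_j^2\le8\ell$. Let $j$ be the least integer with $(aq)^j\ge2a\sqrt{8\ell}$. By Minkowski's inequality,

$$\mathbb E\Delta[f_{\mathbf z}]\ge\Big(\frac{q^j}a-\frac{\sqrt{8\ell}}{a^j}\Big)^2\ge\frac{q^{2j}}{4a^2}\ge c_a\,\ell^{-\log(1/q)/\log(aq)},$$

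where $c_a>0$ depends only on $a$. The exponent tends to $0$ as $a\to\infty$, which proves the last assertion. $\square$

## 6. Conclusion

With infinite-dimensional outputs, the need for a prior is decided by the isolation dimension of the hypothesis space, whatever its linear dimension. When the isolation dimension is finite, its weighted version gives the minimax rate, and the possible rates are exactly $\varphi(\log\ell)/\ell$ with $\varphi$ positive, nondecreasing and concave. Estimators confined to the space also require the extension property, and they can lose almost a full power of $\ell$ even when it holds.

Some questions remain open. Theorems 3 and 4 characterize when $r_{\rm ws}$ and $r_{\mathcal H}$ tend to zero, but do not determine them up to constants for each kernel. The bound in probability uses bounded outputs, and we do not know whether it holds under the conditional second moment assumption of [**11**]. Finally, our hard distributions may change with $\ell$, and we have not classified the individual rates in the sense of [**3**].
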